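\documentclass[11pt]{article}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage[a4paper,hmargin=1in,vmargin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\alg}{\textsc{alg}}
\newcommand{\load}{\mathit{load}}
\newcommand{\price}{\mathit{price}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Virtual Circuits with Random Holding Times:\\ logarithmic guarantees without rerouting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With adversarial unknown durations, a logarithmic competitive ratio for routing virtual circuits in directed networks requires rerouting. We show that rerouting can be dropped if the durations are i.i.d.\ from an arbitrary unknown law, while an oblivious adversary still chooses all arrival times and endpoints. The algorithm takes a lightest path under weights that depend only on the current loads. The benchmark knows the whole request sequence and the law, but does not foresee durations or reroute.

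If the input is feasible for this benchmark, then the peak load is $O(\log(mN))$ with high probability, for $m$ edges and $N$ requests. For a class of laws that includes the exponential, lognormal, Weibull and Pareto laws, the expected load at each time is $O(\log m)$, however long the input is. For admission control with logarithmically small demands, the competitive ratio is, for every law and input length, of the same optimal logarithmic order as for permanent circuits.
\end{abstract}

\section{Introduction}
Permanent virtual circuits can be routed online by giving each edge a weight that is exponential in its load and choosing a lightest path. This rule has an optimal logarithmic competitive ratio for load~\cite{AAFPW} and for throughput~\cite{AAP}. It is a basic example of the online primal-dual method~\cite{BN}.

Departures change the picture. If durations are announced on arrival, the known ratios acquire a term that is logarithmic in the range of the durations~\cite{AAP,AKPPW}. If they are not announced, the ratio for load in directed networks is polynomial, even on inputs of polynomial length~\cite{ABK,MP}. Awerbuch et al.~\cite{AAPW} recover a logarithmic ratio by rerouting each circuit a logarithmic number of times. Even and Medina~\cite{EM} gave a primal-dual analysis of that algorithm. In their analysis, departures lower the edge weights and thereby violate covering constraints, and rerouting repairs these constraints. Later work on general instances with departures also relies on reassignments~\cite{BBLS} or lets requests wait~\cite{EMP}. For load in undirected networks, randomized oblivious routing~\cite{Racke} avoids rerouting against an oblivious adversary; see~\cite{HP} for adaptive adversaries, where rerouting is used again.

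The lower bounds let the adversary decide which calls last long. We ask what happens if the holding times are independent samples from one law, and everything else remains adversarial. Kamath, Palmon and Plotkin~\cite{KPP} studied general networks with exponential holding times, but their arrivals are Poisson. Adversarial arrivals with general random durations are studied in the literature on reusable resources. If each request uses one resource, constant ratios for throughput are known~\cite{Gong,GIU}. If a request uses $H$ resources, the guarantees that we know of for general laws degrade linearly with $H$~\cite{SZZ}.

We prove that the rule for permanent circuits, applied to the current loads, works in this model. It never reroutes, and it neither knows nor estimates the law. As is customary for reusable resources, the benchmark knows all requests and the law in advance, but does not foresee durations or reroute. The results are as follows.
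\begin{enumerate}
\item \emph{Load.} Suppose that no demand exceeds a capacity, and that the benchmark keeps all expected edge loads at most $1$. For every law, the peak load of the algorithm is $O(\log(mN))$ with high probability. If the law is a mixture of $K$ regular laws (Section~\ref{sec:model}), the expected load at each time is $O(\log m+K)$, independently of $N$. Thus the optimal bound $O(\log m)$ holds whenever $N$ is polynomial in $m$ or $K=O(\log m)$.
\item \emph{Throughput.} Suppose that paths have at most $H$ edges, values per unit demand lie in $[1,U]$, and demands are at most a $1/(2\log(12HU))$ fraction of the capacities. For every law and every $N$, the competitive ratio is $O(\log(2HU))$. This is optimal already for permanent circuits.
\item \emph{Limits.} Some dependence of the load on $K$ is necessary: we prove a lower bound of $\Omega(\sqrt K)$ on networks of size polynomial in $K$. The load bounds also hold against the freely rerouting optimum of~\cite{EM}, with an extra factor $O(\text{mean}/\text{median})$ of the law. For general laws, a polynomial loss against that optimum is unavoidable.
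\end{enumerate}

The analysis leaves the violated covering constraints unrepaired. Instead, it bounds the total weight that the paths of the benchmark have at the moments when their requests arrive. The main step is a deterministic inequality that holds for every law. It says that the traffic needed to keep an edge busy during a set of times is at least a constant fraction of the traffic that the edge can accept during those times.

\section{Problem Definition}
\subsection{Online Routing with Random Holding Times}\label{sec:model}
The network is a directed or undirected graph $G=(V,E)$ with $m\ge2$ edges and capacities $c_e\ge1$. The input is a sequence of requests $r_1,\ldots,r_N$. Request $r_k$ has an arrival time $a_k\in\mathbb{R}$, a demand $\rho_k\in(0,1]$, and a nonempty set $\Gamma_k$ of permitted paths. Usually $\Gamma_k$ consists of all simple paths between two given nodes, but the analysis allows any family of edge sets. We assume $a_1\le\cdots\le a_N$, and requests are handled in the order of their indices. Logarithms are to base $2$.

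The input is fixed first. Then holding times $D_1,\ldots,D_N\in(0,\infty]$ are drawn independently from a law with tail
\[
F(u)=\Pr[D_k>u].
\]
Request $r_k$ is \emph{alive} at time $t$ if $a_k\le t<a_k+D_k$. An online algorithm assigns a path $p_k\in\Gamma_k$ when $r_k$ arrives, and never changes it. It observes departures when they occur. It is not given $F$ or $N$. The loads are
\[
\load_t(e)=\sum_{k:\ r_k\text{ alive at }t,\ e\in p_k}\frac{\rho_k}{c_e},
\qquad \load_t=\max_e\load_t(e).
\]
In the \emph{load problem}, all requests must be served. In the \emph{throughput problem}, $r_k$ also has a value $v_k$ and may be rejected on arrival. Accepted requests are never preempted. The goal is to maximize the accepted value subject to $\load_t\le1$ at all times.

We call a law \emph{regular} if there is a $\theta\in(0,\infty]$ such that $u^2F(u)$ is nondecreasing on $(0,\theta)$ and nonincreasing on $[\theta,\infty)$. It is \emph{$K$-regular} if it is a mixture of at most $K$ regular laws. Constant holding times, including $D_k=\infty$, are regular. So is every law with a hazard rate $h$ for which $u\,h(u)$ is nondecreasing, because $(\ln(u^2F(u)))'=(2-u\,h(u))/u$. This covers the exponential, uniform, gamma, Weibull, lognormal and Pareto laws, with arbitrary parameters.

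\subsection{The Benchmark}
A \emph{plan} consists of numbers $f_k(p)\ge0$, for $p\in\Gamma_k$, with $\sum_pf_k(p)\le1$ for every $k$. It is \emph{complete} if all these sums equal $1$. Its \emph{value} is $\sum_kv_k\sum_pf_k(p)$. Put
\[
y_{k,e}=\frac{\rho_k}{c_e}\sum_{p\in\Gamma_k:\ e\in p}f_k(p).
\]
The plan has \emph{congestion at most $\Lambda$} if it satisfies the packing constraints
\begin{equation}\label{eq:pack}
\sum_{k:\ a_k\le t}y_{k,e}\,F(t-a_k)\le\Lambda\qquad\text{for all $e\in E$ and $t\in\mathbb{R}$.}
\end{equation}
An input is \emph{$\Lambda$-feasible} if it has a complete plan of congestion at most $\Lambda$.

This is the usual fluid relaxation (see, e.g.,~\cite{GIU}). To see what it covers, consider an algorithm that knows $F$ and the whole input, may be randomized, and may react to departures. Suppose that it does not reroute and that its decision on $r_k$ is independent of $D_k$. Let $f_k(p)$ be the probability that it routes $r_k$ along $p$. Then the left-hand side of~\eqref{eq:pack} is its expected load on $e$ at time $t$, and the value of the plan is its expected value. A guarantee against all plans is therefore a guarantee against all such algorithms.

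\section{The Online Algorithm \alg}
The algorithm is the lightest-path rule of~\cite{AAFPW,AAP}. It uses an increasing function $\varphi:[0,\infty)\to[0,\infty)$ and edge multipliers $\gamma_e$. For the load problem $\gamma_e=1$, and for the throughput problem $\gamma_e=c_e$. When $r_k$ arrives, \alg\ performs three steps.
\begin{enumerate}
\item Let $L_{k,e}$ be the load on $e$ due to those of $r_1,\ldots,r_{k-1}$ that were routed and are alive at time $a_k$. Set $x_{k,e}=\varphi(L_{k,e})$.
\item Find a path $p\in\Gamma_k$ that minimizes
\[
\price_k(p)=\sum_{e\in p}\gamma_e\,\frac{\rho_k}{c_e}\,x_{k,e},
\]
breaking ties by a fixed rule.
\item In the load problem, route $r_k$ along $p$. In the throughput problem, do so if $\price_k(p)\le v_k$, and reject $r_k$ otherwise.
\end{enumerate}
A departure only frees the path of the departing request. The algorithm is deterministic. When all paths between the endpoints are permitted, it needs one shortest-path computation per request.

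\section{Primal-Dual Analysis of \alg}
We prove two theorems. Probabilities and expectations are over the holding times. The constants are not optimized.

\begin{theorem}\label{thm:load}
Let $\Lambda\ge1$ and $w=2^{17}\Lambda$, and suppose that the input to the load problem is $\Lambda$-feasible.
\begin{enumerate}
\item If $\varphi(\ell)=2^{\ell/w}$, then for every law and every $\xi\ge0$,
\[
\Pr\Big[\max_t\load_t>2\Lambda+w\big(\log(6mN)+\xi\big)\Big]\le2^{-\xi}.
\]
\item If $\varphi(\ell)=2^{\ell/w}$ and the law is $K$-regular, then for every time $t$ and every $\xi\ge0$,
\[
\Pr\Big[\load_t>2\Lambda+w\big(\log(672m)+K+\xi\big)\Big]\le2^{-\xi}.
\]
\item Let $\varphi(\ell)=\ell^{q}$ with $q=\lceil\log m\rceil$, so that \alg\ need not know $\Lambda$. Then $\Ex[\max_t\load_t]=O(\Lambda N^{1/q}\log m)$ for every law. If the law is $K$-regular, then $\Ex[\load_t]=O(\Lambda\,2^{K/q}\log m)$ for every $t$.
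\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:thr}
In the throughput problem, suppose that every permitted path has at most $H$ edges and that $\rho_k\le v_k\le U\rho_k$. Let $\lambda=\log(12HU)$, and suppose that $\rho_k/c_e\le1/(2\lambda)$ for all $k$ and $e$. Then \alg\ with $\varphi(\ell)=2^{\lambda\ell}/(6H)$ never violates a capacity. For every law, its expected value is at least $1/(2+512\lambda)$ times the value of every plan of congestion at most $1$.
\end{theorem}

Permanent circuits are the regular law $F\equiv1$. Hence the lower bounds $\Omega(\log m)$ for load~\cite{ANR,AAFPW} and $\Omega(\log(HU))$ for throughput~\cite{AAP} apply to our model.

Section~\ref{sec:dual} records the covering inequalities that \alg\ satisfies. Section~\ref{sec:main} proves the main lemma. Section~\ref{sec:discount} constructs the weights that remove the dependence on $N$. The theorems are then proved in Sections~\ref{sec:p1} and~\ref{sec:p2}.

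\subsection{The Covering Inequalities}\label{sec:dual}
Let $Z_{k,e}=\rho_k/c_e$ if \alg\ routes $r_k$ through $e$, and $Z_{k,e}=0$ otherwise. Both $Z_{k,e}$ and $L_{k,e}$ are functions of $D_1,\ldots,D_{k-1}$. For every plan,
\[
\sum_pf_k(p)\,\price_k(p)=\sum_e\gamma_e\,y_{k,e}\,x_{k,e}.
\]
In the load problem, \alg\ takes a cheapest path. Thus every complete plan satisfies
\begin{equation}\label{eq:cover1}
\sum_eZ_{k,e}\,x_{k,e}\le\sum_ey_{k,e}\,x_{k,e}.
\end{equation}
In the throughput problem, all paths of a rejected request cost more than its value. Thus every plan satisfies
\begin{equation}\label{eq:cover2}
v_k\sum_pf_k(p)\le v_k\cdot\one[r_k\text{ is accepted}]+\sum_ec_e\,y_{k,e}\,x_{k,e}.
\end{equation}
For permanent circuits, one would now replace $x_{k,e}$ by its final value and apply weak duality. With departures, $x_{k,e}$ is not monotone in $k$. We therefore need a different bound on $\sum_ky_{k,e}x_{k,e}$.

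\subsection{Bounding the Primal Variables}\label{sec:main}
In this section and the next, we fix a plan of congestion at most $\Lambda$ and an edge $e$, and we omit $e$ from the notation. For a vector $z\ge0$ indexed by the requests, let
\[
S(z)=\Big\{k:\ \sum_{i<k}z_i\,F(a_k-a_i)\ge1\Big\}.
\]
These are the requests that would find expected load at least $1$ if each $r_i$ placed load $z_i$ on the edge. We call deterministic weights $\omega_k\ge0$ \emph{$\beta$-balanced} if
\begin{equation}\label{eq:bal}
\sum_{k\in S(z)}\omega_ky_k\le\beta\Lambda\sum_i\omega_iz_i\qquad\text{for every $z\ge0$.}
\end{equation}
We call $\varphi$ \emph{$(\ell_0,w)$-slow} if it is continuous, strictly increasing and unbounded, $\varphi(\ell_0)>0$, and $\varphi(\ell+w)\le2\varphi(\ell)$ for all $\ell\ge\ell_0$.

\begin{lemma}\label{lem:main}
Suppose that $\varphi$ is $(\ell_0,w)$-slow, that $\rho_k/c_e\le w/2$ for all $k$, and that the weights $\omega_k$ are $\beta$-balanced. Then
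\[
\Ex\sum_k\omega_ky_kx_k\ \le\ 3\varphi(\ell_0)\sum_k\omega_ky_k+\frac{64\beta\Lambda}{w}\cdot\Ex\sum_k\omega_kZ_kx_k .
\]
\end{lemma}

We first prove two auxiliary lemmas. The first supplies balanced weights. The difficulty is that~\eqref{eq:pack} bounds sums over the past of a given time, whereas~\eqref{eq:bal} calls for sums over the future of a request. The latter sums can be much larger than $\Lambda$. However, they are small on average, and discarding half of the plan makes all of them small. Pruning a measure by its potential in this way is a classical device of potential theory.

\begin{lemma}\label{lem:bal}
For every law, the unit weights are $4$-balanced. More generally, suppose that $\omega_1\le\omega_2\le\cdots$ and that
\begin{equation}\label{eq:far}
\sum_{k>i:\ \omega_k>4\omega_i}\omega_ky_k\,F(a_k-a_i)\le500\,\Lambda\,\omega_i\qquad\text{for every $i$.}
\end{equation}
Then the weights are $2^{10}$-balanced.
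\end{lemma}
\begin{proof}
Fix $z$ and let $S=S(z)$. For $i\in S$, put $R_i=\sum_{k\in S,\,k\ge i}y_kF(a_k-a_i)$. By the monotonicity of the weights and by~\eqref{eq:pack} at the times $a_k$,
\begin{equation}\label{eq:energy}
\sum_{i\in S}\omega_iy_iR_i\le\sum_{k\in S}\omega_ky_k\sum_{i\le k}y_iF(a_k-a_i)\le\Lambda\sum_{k\in S}\omega_ky_k .
\end{equation}
Let $S'=\{i\in S:R_i\le2\Lambda\}$. By Markov's inequality, $\sum_{k\in S}\omega_ky_k\le2\sum_{k\in S'}\omega_ky_k$.

We claim that every index $i$, whether or not it is in $S'$, satisfies
\begin{equation}\label{eq:future}
\sum_{k\in S',\,k>i}y_kF(a_k-a_i)\le2\Lambda .
\end{equation}
If the sum is not empty, let $i'$ be its first index. Since $F$ is nonincreasing, replacing $a_i$ by $a_{i'}$ does not decrease any term. Hence the sum is at most $R_{i'}\le2\Lambda$.

By the definition of $S(z)$,
\[
\sum_{k\in S'}\omega_ky_k\le\sum_iz_i\sum_{k\in S',\,k>i}\omega_ky_kF(a_k-a_i).
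\]
For unit weights, the inner sum is at most $2\Lambda$, which gives $\beta=4$. In general, the terms with $\omega_k\le4\omega_i$ contribute at most $8\Lambda\omega_i$ by~\eqref{eq:future}. The others contribute at most $500\Lambda\omega_i$ by~\eqref{eq:far}. This gives $\beta=1016\le2^{10}$.
\end{proof}

Inequality~\eqref{eq:bal} concerns fluid loads, but \alg\ reacts to realized loads. The next lemma connects the two. It is a good-$\lambda$ inequality in the style of Burkholder and Gundy~\cite{BG}. For $\ell\ge0$, define the random variable
\[
W_k(\ell)=\sum_{i<k}Z_i\cdot\one[L_i\ge\ell]\cdot F(a_k-a_i).
\]

\begin{lemma}\label{lem:good}
Suppose that $Z_i\le w/2$ for all $i$. Then for every $k$ and every $\ell\ge0$,
\[
\Pr\big[L_k\ge\ell+w\ \text{ and }\ W_k(\ell)<w/8\big]\le\tfrac14\Pr[L_k\ge\ell].
\]
\end{lemma}
\begin{proof}
For $i<k$, let $X_i=\one[D_i>a_k-a_i]$. For $i\le k$, let $M_i=\sum_{j<i}Z_jX_j$. Then $0=M_1\le\cdots\le M_k=L_k$. A request that precedes $r_i$ and is alive at time $a_k$ is also alive at time $a_i$, so $M_i\le L_i$. For $i<k$, let $I_i$ be the indicator of the event
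\[
M_i\ge\ell\quad\text{and}\quad\sum_{j\le i}Z_j\cdot\one[M_j\ge\ell]\cdot F(a_k-a_j)<w/8 .
\]
The product $I_iZ_i$ is a function of $D_1,\ldots,D_{i-1}$, so it is independent of $X_i$. Therefore
\begin{equation}\label{eq:wald}
\Ex\sum_{i<k}I_iZ_iX_i=\Ex\sum_{i<k}I_iZ_iF(a_k-a_i)\le\frac w8\cdot\Pr[L_k\ge\ell].
\end{equation}
For the inequality, note that the second sum vanishes unless $L_k\ge\ell$. It is always less than $w/8$, as one sees by considering the last $i$ with $I_i=1$.

Suppose now that $L_k\ge\ell+w$ and $W_k(\ell)<w/8$. Since $M_j\le L_j$, the second condition in the definition of $I_i$ holds for all $i<k$. Let $i_0$ be the first index with $M_{i_0}\ge\ell$. Then $M_{i_0}\le\ell+w/2$, and so
\[
\sum_{i<k}I_iZ_iX_i=M_k-M_{i_0}\ge w/2.
\]
The lemma follows from~\eqref{eq:wald} and Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Write $\varphi_0=\varphi(\ell_0)$ and $Y=\sum_k\omega_ky_k$. For integers $s\ge0$, define $\ell_s$ by $\varphi(\ell_s)=2^s\varphi_0$. Since $\varphi$ is slow, $\ell_{s+1}\ge\ell_s+w$. Put
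\[
A_s=\sum_k\omega_ky_k\Pr[L_k\ge\ell_s],\qquad B_s=\Ex\sum_k\omega_kZ_k\cdot\one[L_k\ge\ell_s].
\]
By Lemma~\ref{lem:good},
\[
\Pr[L_k\ge\ell_{s+1}]\le\tfrac14\Pr[L_k\ge\ell_s]+\Pr[W_k(\ell_s)\ge w/8].
\]
For each outcome of the holding times, apply~\eqref{eq:bal} to the vector $z_i=(8/w)Z_i\one[L_i\ge\ell_s]$. For this vector, $S(z)=\{k:W_k(\ell_s)\ge w/8\}$. Taking expectations, we obtain
\begin{equation}\label{eq:rec}
A_{s+1}\le\tfrac14A_s+\frac{8\beta\Lambda}{w}B_s .
\end{equation}
Let $A=\sum_s2^sA_s$ and $B=\sum_s2^sB_s$. Both sums are finite because $L_k\le N$. Multiplying~\eqref{eq:rec} by $2^{s+1}$ and summing gives $A-A_0\le A/2+(16\beta\Lambda/w)B$. Since $A_0\le Y$,
\[
A\le2Y+\frac{32\beta\Lambda}{w}B .
\]
Finally, every $\ell\ge0$ satisfies
\[
\varphi(\ell)-\varphi_0\ \le\ \varphi_0\sum_{s\ge0}2^s\,\one[\ell\ge\ell_s]\ \le\ 2\varphi(\ell).
\]
Hence $\Ex\sum_k\omega_ky_kx_k\le\varphi_0(Y+A)$ and $\varphi_0B\le2\,\Ex\sum_k\omega_kZ_kx_k$. Combining these with the bound on $A$ proves the lemma.
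\end{proof}

\subsection{Discounting the Past}\label{sec:discount}
With unit weights, the term $\sum_k\omega_ky_k$ in Lemma~\ref{lem:main} grows with the length of the input. To bound the load at one time $t$, we may delete the requests that arrive after $t$ and give small weights to old requests.

\begin{lemma}\label{lem:discount}
Suppose that the law is $K$-regular and that $a_k\le t$ for all $k$. There are weights $\omega_k\ge F(t-a_k)/16$, the same for all edges, that are $2^{10}$-balanced and satisfy $\sum_k\omega_ky_k\le7\Lambda\cdot2^K$ on every edge.
\end{lemma}
\begin{proof}
Let $u_k=t-a_k$ be the age of $r_k$. Applying~\eqref{eq:pack} at the end of a time window shows that
\begin{equation}\label{eq:window}
F(u)\sum_{k:\ u_k\in J}y_k\le\Lambda\qquad\text{for every interval $J$ of length at most $u$.}
\end{equation}

\emph{Step 1: a slowly decaying version of $F$.}
Write $F=\sum_{h=1}^KF^{(h)}$, where $F^{(h)}$ is a nonnegative multiple of a regular tail with turning point $\theta_h$. If $\theta_h<\infty$, let $\tau_h$ be the power $4^i$, $i\in\mathbb{Z}$, that lies in $[\theta_h/4,\theta_h)$. Otherwise let $\tau_h=\infty$. Define $\tilde F=\sum_h\tilde F^{(h)}$, where
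\[
\tilde F^{(h)}(u)=\begin{cases}F^{(h)}(u)&\text{if }u\le\tau_h,\\ F^{(h)}(\tau_h)\,(\tau_h/u)^2&\text{if }u>\tau_h.\end{cases}
\]
The function $\tilde F$ is nonincreasing, and $u^2\tilde F(u)$ is nondecreasing. For $u>\tau_h$ we have
\[
u^2F^{(h)}(u)\le\theta_h^2F^{(h)}(\tau_h)\le16\,\tau_h^2F^{(h)}(\tau_h).
\]
The first inequality is immediate for $u\le\theta_h$, and extends to larger $u$ by regularity. Consequently,
\begin{equation}\label{eq:tilde}
\tilde F(u/2)\le4\tilde F(u)\qquad\text{and}\qquad F(u)\le16\tilde F(u).
\end{equation}
Let $T$ be the set of distinct finite values $\tau_h$. Put $n(u)=|\{\tau\in T:\tau<u\}|\le K$ and $g(u)=2^{n(u)}\tilde F(u)$. Then $g(u/2)\le4g(u)$.

\emph{Step 2: the $g$-weighted mass of the plan.} We claim that
\begin{equation}\label{eq:mass}
\sum_{k:\ u_k\le u}y_k\,g(u_k)\le7\Lambda\cdot2^{n(u)}\qquad\text{for all $u\ge0$.}
\end{equation}
We use the bound $\tilde F(u_k)\le F(u_k)+\sum_{\tau\in T,\,\tau<u_k}F(\tau)(\tau/u_k)^2$. By~\eqref{eq:pack}, the terms $F(u_k)$ contribute at most $\Lambda2^{n(u)}$ to~\eqref{eq:mass}.

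Fix $\tau\in T$ with $\tau<u$, and an integer $j\ge1$. Since $T$ consists of powers of $4$, an age $u_k\in(j\tau,(j+1)\tau]$ has $n(u_k)\le n(\tau)+1+\log_4j$. By~\eqref{eq:window}, the terms of $\tau$ therefore contribute at most
\[
\sum_{j\ge1}\Lambda\cdot j^{-2}\cdot2^{n(\tau)+1}\sqrt j\ \le\ 6\Lambda\cdot2^{n(\tau)}.
\]
As $\tau$ varies, $n(\tau)$ takes each of the values $0,\ldots,n(u)-1$ once. Summing proves~\eqref{eq:mass}.

\emph{Step 3: the weights.} Let $\omega(u)=\inf_{0\le v\le u}g(v)$ and $\omega_k=\omega(u_k)$. These weights do not depend on the edge, and they are nondecreasing in $k$. We have $F/16\le\tilde F\le\omega\le g$. This gives the required lower bound on $\omega_k$ and, by~\eqref{eq:mass}, the required bound on $\sum_k\omega_ky_k$. Also $\omega(u/2)\le4\omega(u)$, because $\omega(u/2)\le g(v/2)\le4g(v)$ for all $v\le u$.

It remains to verify~\eqref{eq:far}. Fix $i$ and let $u=u_i$. If $\omega_k>4\omega_i$, then $u_k<u/2$, and so $a_k-a_i>u/2$. The left-hand side of~\eqref{eq:far} is thus at most
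\[
F(u/2)\sum_{k:\ u_k\le u/2}\omega_ky_k .
\]
Take any $v\in[0,u]$. By~\eqref{eq:tilde}, $F(u/2)\le F(v/2)\le64\tilde F(v)$. By~\eqref{eq:mass}, the ages $u_k\le v$ contribute at most $448\Lambda g(v)$. The ages in $(v,u/2]$ have $\omega_k\le g(v)$, so by~\eqref{eq:window} they contribute at most $\Lambda g(v)$. Taking the infimum over $v$ gives the bound $449\Lambda\omega_i$. Lemma~\ref{lem:bal} now shows that the weights are $2^{10}$-balanced.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:load}}\label{sec:p1}
The prices paid by the alive requests account for the current weights. This is the idea behind the averaging lemma of~\cite{EM}. We need it in the following form.

\begin{lemma}\label{lem:alive}
Let $\Lambda\ge1$. If $\load_t(e)\ge2\Lambda$, then
\[
\Lambda\cdot\varphi\big(\load_t(e)-2\Lambda\big)\le\sum_{k:\ r_k\text{ alive at }t}Z_{k,e}\,x_{k,e}.
\]
\end{lemma}
\begin{proof}
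Select the alive requests on $e$ in decreasing order of index until their total load reaches $\Lambda$. This total is at most $\Lambda+1\le2\Lambda$. When a selected request $r_k$ arrived, all the unselected ones were already on $e$. Hence $L_{k,e}\ge\load_t(e)-2\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:load}]
The function $2^{\ell/w}$ is $(0,w)$-slow. The function $\ell^q$ is $(2qw,w)$-slow, since $(1+\frac1{2q})^q\le2$. Let $\varphi_0=\varphi(\ell_0)$, which equals $1$ in the first case and $(2qw)^q$ in the second.

Fix a complete plan of congestion at most $\Lambda$, and weights that are $2^{10}$-balanced on every edge. Let
\[
P=\Ex\sum_k\omega_k\sum_eZ_{k,e}\,x_{k,e},
\]
which is finite. Since $64\cdot2^{10}\Lambda/w=1/2$, inequality~\eqref{eq:cover1} and Lemma~\ref{lem:main} give $P\le3\varphi_0\sum_{e,k}\omega_ky_{k,e}+P/2$. Therefore
\begin{equation}\label{eq:P}
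P\le6\varphi_0\sum_e\sum_k\omega_ky_{k,e}.
\end{equation}
Define $\psi(\ell)=\varphi(\ell-2\Lambda)$ for $\ell\ge2\Lambda$, and $\psi(\ell)=0$ otherwise.

First take unit weights. Since $y_{k,e}\le1$, Lemma~\ref{lem:alive} and~\eqref{eq:P} imply
\begin{equation}\label{eq:peak}
\Ex\,\psi\big(\max_t\load_t\big)\le P/\Lambda\le6mN\varphi_0 .
\end{equation}
Next suppose that the law is $K$-regular, and fix $t$. Delete the requests that arrive after $t$, and take the weights of Lemma~\ref{lem:discount}. Request $r_k$ is alive at time $t$ with probability $F(t-a_k)\le16\omega_k$, independently of $Z_{k,e}x_{k,e}$. Hence
\begin{equation}\label{eq:fixed}
\Ex\,\psi(\load_t)\le16P/\Lambda\le672\,m\,2^K\varphi_0 .
\end{equation}
Parts 1 and 2 follow from~\eqref{eq:peak} and~\eqref{eq:fixed} by Markov's inequality. For part 3, let $X$ be either of the two loads. If $\Ex\,\psi(X)\le C\varphi_0$, then Jensen's inequality gives $\Ex X\le2\Lambda+2qw\,C^{1/q}$. It remains to note that $m^{1/q}\le2$.
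\end{proof}

\begin{rem}
Run the exponential rule with $\gamma_e=c_e$ on a $\Lambda$-feasible input whose paths have at most $H$ edges. The proof of~\eqref{eq:P} with unit weights gives $\Ex\sum_k\rho_k\sum_{e\in p_k}2^{L_{k,e}/w}\le6H\sum_k\rho_k$. So for every law and every $N$, the expected fraction of the demand that is set up across an edge of load above $w(\log(6H)+\xi)$ is at most $2^{-\xi}$.
\end{rem}

\subsection{Proof of Theorem~\ref{thm:thr}}\label{sec:p2}
\begin{proof}[Proof of Theorem~\ref{thm:thr}]
If $r_k$ is routed through $e$, then $\varphi(L_{k,e})\le v_k/\rho_k\le U$. This means that $L_{k,e}\le1-1/\lambda$, so the load of $e$ remains at most $1$.

Fix a plan of congestion at most $1$, and let $v^*$ be its value. Let $\bar v$ be the expected value of \alg. The function $\varphi$ is $(0,1/\lambda)$-slow, and $\varphi(0)=1/(6H)$. Apply Lemma~\ref{lem:main} with unit weights, $\beta=4$ and $\Lambda=1$. Multiplying by $c_e$ and summing over the edges gives
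\[
\Ex\sum_{k,e}c_ey_{k,e}x_{k,e}\le\frac1{2H}\sum_{k,e}c_ey_{k,e}+256\lambda\cdot\Ex\sum_{k,e}c_eZ_{k,e}x_{k,e}.
\]
Paths have at most $H$ edges and $\rho_k\le v_k$, so the first term on the right is at most $v^*/2$. The last sum is the total price of the accepted paths, so its expectation is at most $\bar v$. Summing~\eqref{eq:cover2} over $k$ and taking expectations yields $v^*\le\bar v+v^*/2+256\lambda\bar v$.
\end{proof}

\subsection{Unequal Laws}
The bounds that hold for every law survive if the adversary may stretch each holding time by a bounded factor.

\begin{proposition}
Suppose that the holding times are independent with tails $F_k$, and that $F(u)\le F_k(u)\le F(u/\eta)$ for some tail $F$ and some $\eta\ge1$. Use $F_k$ in place of $F$ in~\eqref{eq:pack}. Then Theorem~\ref{thm:thr} holds with ratio $O(\eta\lambda)$. The bounds on $\max_t\load_t$ in Theorem~\ref{thm:load} hold with $\eta\Lambda$ in place of $\Lambda$, including in the definition of $w$.
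\end{proposition}
\begin{proof}
Replace $F(a_k-a_i)$ by $F_i(a_k-a_i)$ in the definitions of $S(z)$ and $W_k(\ell)$. With this substitution, the proofs of Lemmas~\ref{lem:main} and~\ref{lem:good} are unchanged. It therefore suffices to show that the unit weights are $24\eta$-balanced.

Let $S=S(z)$, and let $Q(r)$ be the sum of $y_iy_k$ over the pairs $i\le k$ in $S$ with $a_k-a_i<r$. For finite $r>0$, cut time into half-open intervals of length $r$, and let $\mu_j$ be the $y$-mass of $S$ in interval $j$. Then $Q(r)\ge\frac12\sum_j\mu_j^2$. By the Cauchy--Schwarz inequality,
\[
Q(\eta r)\le\sum_{h=0}^{\lceil\eta\rceil}\sum_j\mu_j\mu_{j+h}\le3\eta\sum_j\mu_j^2\le6\eta\,Q(r).
\]
The inequality $Q(\eta r)\le6\eta\,Q(r)$ is trivial for $r=\infty$. Averaging it over a random $r$ with tail $F$ gives
\[
\sum_{i\le k\text{ in }S}y_iy_kF\Big(\frac{a_k-a_i}{\eta}\Big)\le6\eta\sum_{i\le k\text{ in }S}y_iy_kF(a_k-a_i)\le6\eta\Lambda\sum_{k\in S}y_k .
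\]
This is the conclusion of~\eqref{eq:energy} for the tail $F(\cdot/\eta)$, with $6\eta\Lambda$ in place of $\Lambda$. That tail dominates every $F_i$, so the rest of the proof of Lemma~\ref{lem:bal} applies.
\end{proof}

\section{Limits of the Guarantees}
\subsection{Dependence on the Law}
The terms $K$ and $\log N$ in Theorem~\ref{thm:load} cannot simply be deleted. The proof simulates, by i.i.d.\ holding times, the type of adversary used for temporary tasks in~\cite{ABK,MP,AAER}.

\begin{theorem}\label{thm:lb}
For every integer $b\ge2$, there are a directed network with $O(b^3)$ edges and a law supported on $b^2+1$ points with the following property. For every online algorithm without rerouting, even a randomized one that knows the law, there are a $3$-feasible input of length $2^{O(b^2\log b)}$ and a time $t$ with $\Ex[\load_t]\ge b/2$.
\end{theorem}
\begin{proof}
Let $R=b^2$. All capacities and demands equal $1$. The network has a sink with incoming edges $e_1,\ldots,e_b$ and $g_1,\ldots,g_R$, whose tails are distinct. For $r\le R$ and $i\le b$, a source $s_{r,i}$ has one edge to the tail of $e_i$ and one to the tail of $g_r$.

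Let $Q=2Rb$ and $\tau_{R+1}=1$. For $r=R,\ldots,1$, put
\[
n_r=Q^{R+1-r},\qquad\Delta_r=4\tau_{r+1},\qquad\tau_r=b\,n_r\Delta_r.
\]
A holding time equals $\tau_r$ with probability $1/n_r$ for $r\le R$, and equals $\tau_{R+1}$ otherwise.

\emph{The inputs.} An input is specified by numbers $i_1,\ldots,i_R\in\{1,\ldots,b\}$. Phase $r$ starts at time $T_r$, where $T_1=0$. Its requests arrive at the times $T_r+j\Delta_r$ for $1\le j\le i_rn_r$. They form $i_r$ consecutive batches of $n_r$ requests, and batch $i$ goes from $s_{r,i}$ to the sink. Set
\[
T_{r+1}=T_r+(i_r-1)n_r\Delta_r+\tau_r.
\]
The input has at most $RbQ^R=2^{O(b^2\log b)}$ requests.

Call a request of phase $r$ \emph{normal} if its holding time is $\tau_r$. Each batch has one normal request in expectation. The normal requests of the first $i_r-1$ batches have left by time $T_{r+1}$. Those of the last batch do not leave before $T_{r+1}+\Delta_r$. Each phase $r'$ lasts less than $2\tau_{r'}$, so $T_{R+1}-T_{r+1}<\Delta_r$. Hence the normal requests of the last batch are alive at time $T_{R+1}$.

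\emph{Feasibility.} Route the last batch of phase $r$ through $g_r$, and each earlier batch $i$ through $e_i$. At any time, an edge carries normal requests of at most one batch, which contribute at most $1$ in expectation. A request that is shorter than normal leaves before the next arrival, so such requests contribute at most $1$. The expected number of requests that are longer than normal, in the whole input, is at most $Rb\cdot2/Q=1$. Thus the input is $3$-feasible.

\emph{The adversary.} Suppose that $i_1,\ldots,i_{r-1}$ have been chosen, and try $i_r=b$. Let $\alpha_i$ be the expected fraction of batch $i$ that the algorithm routes through $g_r$. All normal requests of the phase are alive at time $T_r+\tau_r$, and the route of a request is independent of its own holding time. So $g_r$ has expected load at least $\sum_i\alpha_i$ at that time. If this sum is at least $b/2$, we are done.

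Otherwise, choose $i_r$ with $\alpha_{i_r}<1/2$. The algorithm is online, so this choice does not affect its behavior on the first $i_r$ batches. If this case occurs in every phase, then at time $T_{R+1}$ the edges $e_1,\ldots,e_b$ have total expected load at least $R/2$. One of them has expected load at least $b/2$.
\end{proof}

\subsection{The Freely Rerouting Optimum}
Let $\mathrm{OPT}_t$ be the minimum load of a splittable routing of the requests that are alive at time $t$. This is the optimum used in~\cite{EM}. Let $\Lambda_{\rm flex}=\sup_t\Ex[\mathrm{OPT}_t]$.

\begin{proposition}\label{prop:flex}
\begin{enumerate}
\item If the law has finite mean $\mu$ and median $\tau$, then every input is $(4+2\mu/\tau)\Lambda_{\rm flex}$-feasible.
\item For every integer $b\ge2$, there are a directed network with $2b^2+1$ edges, a two-point law, and an input with $\Lambda_{\rm flex}=O(\log b)$ on which every complete plan has congestion at least $b/2$.
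\end{enumerate}
\end{proposition}
\begin{proof}
(1) Cut time into windows $((j-1)\tau,j\tau]$. For a request $r_k$ in window $j$, let $f_k$ be its expected flow in an optimal routing at time $j\tau$, conditioned on $r_k$ being alive then. It is alive with probability at least $1/2$. Hence the sum of $y_{k,e}$ over one window is at most $2\Lambda_{\rm flex}$. The left-hand side of~\eqref{eq:pack} is therefore at most
\[
2\Lambda_{\rm flex}\Big(1+\sum_{h\ge0}F(h\tau)\Big)\le2\Lambda_{\rm flex}(2+\mu/\tau).
\]

(2) Each of $b^2$ sources has a private edge of capacity $1$ to the sink, and an edge of capacity $b$ to a hub. The hub has an edge of capacity $b$ to the sink. At time $j$, source $j$ issues $b$ unit requests. A holding time is $\infty$ with probability $1/b$, and $1/2$ otherwise.

Send the short requests through the hub and the permanent ones along the private edges. The edges at the hub have load at most $1$. Each private edge has a binomial load of mean at most $1$. A Chernoff bound gives $\Lambda_{\rm flex}=O(\log b)$.

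Now consider a complete plan. If it sends at least $b/2$ units along some private edge, its congestion is at least $b/2$. Otherwise, at time $b^2$ the edge leaving the hub carries at least $b^2\cdot(b/2)/b$ units in expectation, which is a load of at least $b/2$.
\end{proof}

\section{Discussion}
In the analysis of~\cite{EM}, rerouting keeps a covering solution feasible while its variables decrease. With i.i.d.\ holding times, the variables may decrease freely. Lemma~\ref{lem:main} shows that a plan cannot meet high weights on an edge unless the algorithm itself has paid for them. The lemma concerns one edge at a time and does not use the routing rule. It therefore applies to other online packing problems whose prices depend on current loads.

For exponential holding times, Theorem~\ref{thm:load} and Proposition~\ref{prop:flex} give expected load $O(\max\{1,\Lambda_{\rm flex}\}\cdot\log m)$ at each time. This is a guarantee of the same order as in~\cite{AAPW,EM}, against the same kind of optimum, with no rerouting at all.

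Two questions remain. First, when $K$ is much larger than $\log m$, there is a gap between the upper bound $O(K)$ and the lower bound $\Omega(\sqrt K)$. Second, our proofs require the requests to be fixed before the holding times are drawn. They do not cover arrivals that react to departures, such as retrials of rejected calls.

\end{document}
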